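\documentclass[amsmath,amssymb,showkeys,pre]{revtex4}

\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{{\cal D}}

\begin{document}

\title{A short derivation of the supersymmetric quenched complexity of the
Sherrington-Kirkpatrick model}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Annibale, Cavagna, Giardina, Parisi and Trevigne showed that the supersymmetric quenched complexity
of the Sherrington-Kirkpatrick model is the Legendre transform of Parisi's free energy with respect
to its largest breaking point. We give a shorter proof. The sum over the Thouless-Anderson-Palmer
solutions with weight $e^{-\beta rF_{TAP}}$ is a partition function whose replica index runs over a
superspace of volume $r$. At the supersymmetric point the Lagrange multiplier is constant on this
space, and the single-site integral reduces to the duality between the entropy of one spin and
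$\log 2\cosh h$. This identity both evaluates the action and solves the saddle point equations.
The argument covers any number of steps of replica symmetry breaking, and $r$ is real throughout.
\end{abstract}

\keywords{Spin glasses, TAP complexity, Superspace}

\maketitle

\section{Introduction}

A mean-field glass can be described through its configurations or through its metastable states.
The first description leads to the static free energy. The second leads to the {\it complexity}
$\Sigma$, the logarithm of the number of states per degree of freedom. The two quantities come from
calculations which look very different, and it is a basic problem to understand how they are related.

In the Sherrington-Kirkpatrick (SK) model \cite{sk} the states are identified with solutions of the
Thouless-Anderson-Palmer (TAP) equations \cite{tap}, whose counting began with Bray and Moore
\cite{bm}. Links with the statics were found in \cite{ddy,bmy}, and through coupled real replicas in
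\cite{monasson,potters}. The Becchi-Rouet-Stora-Tyutin (BRST) supersymmetry of the counting problem
\cite{cgg} was then used in \cite{cgpm} to relate the annealed complexity to the static solution with
one step of replica symmetry breaking (RSB). The general result is due to Annibale, Cavagna,
Giardina, Parisi and Trevigne \cite{acgpt} (see also \cite{letter}): the supersymmetric complexity
at $k$ steps of RSB is the Legendre transform of the static free energy at $k+1$ steps. The full-RSB
case was studied in \cite{clpr}, where it is connected with the two-group ansatz. Related Legendre
formulas have since been obtained for spherical models \cite{kdk} and, as rigorous bounds on annealed
and conditional counts, for the generalized TAP free energy \cite{boursier1}.

The proof in \cite{acgpt} introduces eight matrices, integrates out the auxiliary fields, and reduces
the matrices to one by means of saddle point equations and Ward identities. That the remaining
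saddle point equations then hold is stated without proof. Finally, the Legendre parameter $r$ is taken
to be an integer, so that $\cosh^r$ can be expanded in spins and matched with the static replicas.

Here we show that one elementary identity, Eq.~(\ref{key}), can take the place of these computations.
It says that a site of the TAP problem responds to a source exactly as $r$ Ising spins do. Its value
at a constant source gives the action, and its second derivative gives the saddle point equations.
We never have to work with the components of the action, invert the overlap matrix, or continue in $r$.

The tools are borrowed. Superfields for sums over stationary points go back to Parisi and Sourlas
\cite{ps}. Their analogy with replicas, including the form ``constant plus delta function'' of a
symmetric order parameter, is due to Kurchan \cite{kurchan}. A weighted Grassmann measure was used by
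Tissier and Tarjus for the random field Ising model \cite{tt}, and Eq.~(\ref{key}) is a one-variable
instance of what they call Grassmannian ultralocality. Kent-Dobias uses such a weight in complexity
calculations \cite{kd1}, and has recently treated the SK model in a scheme with broken supersymmetry
\cite{kd2}. Our contribution is to notice that ultralocality holds exactly for the single-site problem
left by the disorder average, and that the theorem of \cite{acgpt} follows from it.

In section II we define the two potentials to be compared. In section III we compute the TAP potential
for an arbitrary overlap matrix. In section IV we identify it with the static free energy and state the
result. Section V contains the conclusions.

\section{The two potentials}

We write $G=-\beta F_{TAP}$, so that for $m\in(-1,1)^N$
\beq
G(m)=\frac{\beta}{2}\sum_{ij}J_{ij}m_im_j+\sum_i s(m_i)
+\frac{N\beta^2}{4}\Big(1-\frac1N\sum_i m_i^2\Big)^2 .
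\label{G}
\eeq
The symmetric couplings are independent centered Gaussians of variance $(1+\delta_{ij})/N$. The diagonal
ones are included for convenience; they contribute a term of relative order $1/N$, which does not
enter the saddle point action. The entropy $s(m)=\log2-\frac12\log(1-m^2)-m\tanh^{-1}m$ is dual to
$g(h)=\log2\cosh h$: at $m=g'(h)=\tanh h$,
\beq
s(m)+hm=g(h),\qquad s'(m)=-h,\qquad s''(m)=-1/g''(h).
\label{dual}
\eeq
For real $r\ne0$, the TAP potential $\Psi$ is given by
\beq
\rho=\int dm\;\delta(\partial G)\,\det(-\partial^2G)\,e^{rG(m)},\qquad
-\beta r\,\Psi(\beta,r)=\lim_{n\to0}\lim_{N\to\infty}\frac{1}{Nn}\log\overline{\rho^n},
\label{psi}
\eeq
and the complexity is its Legendre transform,
\beq
\Sigma(\beta,f)=\beta rf-\beta r\,\Psi(\beta,r),\qquad f=\partial_r\,[\,r\Psi(\beta,r)\,].
\label{sigma}
\eeq

The {\it supersymmetric quenched} potential is defined in \cite{acgpt} by three prescriptions, which we
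keep. First, the determinant in (\ref{psi}) has no modulus. Second, $\overline{\rho^n}$ is evaluated at a
saddle point with zero fermion number which obeys the BRST Ward identities and lies on the branch
$B=0$, recalled below. Third, the overlap matrix has Parisi's form, and the limit $n\to0$ is taken by
continuation in the block sizes. The theorem concerns the potential so defined. Neither here nor in
\cite{acgpt} is it proved that this saddle point gives the actual number of TAP solutions.

The second potential is Parisi's free energy \cite{parisi,mpv}. Take overlaps
$0\le q_0\le\dots\le q_{k+1}$ and breaking points $x_1,\dots,x_{k+1}$. Put $q_{-1}=0$, and let $z_i$ be a
centered Gaussian of variance $\beta^2(q_i-q_{i-1})$. With
\beq
g_{k+1}=g,\qquad g_{i-1}(h)=\frac1{x_i}\log\E\,e^{x_ig_i(h+z_i)}\qquad(1\le i\le k+1),
\label{rec}
\eeq
the static free energy at $k+1$ steps of RSB is
\beq
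-\beta F_{k+1}=\E\,g_0(z_0)+\frac{\beta^2}{4}\Big[(1-q_{k+1})^2-\sum_{i=1}^{k+1}x_i\,(q_i^2-q_{i-1}^2)\Big].
\label{parisi}
\eeq

\section{The quenched calculation in superspace}

\subsection{The action}

Let $\theta,\bar\theta$ be Grassmann coordinates and $\eta=\bar\theta\theta$. We label points of this
superspace by $1,2$, and integrate over them with the weight $1+r\eta$, that is,
\beq
\int_1\big(u_0+\bar\theta_1\alpha+\bar\alpha\theta_1+\eta_1u_1\big)=r\,u_0+u_1 .
\eeq
The kernel $D(1,2)=\eta_1+\eta_2-r\eta_1\eta_2-\bar\theta_1\theta_2-\bar\theta_2\theta_1$ is the delta
function of this integral, as one checks on $u=1,\theta,\bar\theta,\eta$. We thus have
\beq
\int_1 1=r,\qquad \int_2D(1,2)\,u(2)=u(1),\qquad D(1,1)=0,\qquad \int_{12}D^2=\int_1D(1,1)=0 .
\label{rules}
\eeq
For superfields $\phi_i=m_i+\bar\theta\psi_i+\bar\psi_i\theta-\eta\,\hat m_i$ and any smooth function $G$,
Taylor's formula gives
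\beq
\int_1G(\phi)=r\,G(m)-\sum_i\hat m_i\,\partial_iG(m)-\sum_{ij}\bar\psi_i\psi_j\,\partial_i\partial_jG(m).
\label{taylor}
\eeq
Hence $\rho=\int\cD\phi\,\exp\int_1G(\phi)$. Here $\cD\phi$ contains a factor
$dm\,(d\hat m/2\pi i)\,d\psi\,d\bar\psi$ for each superfield, $\hat m$ runs along the imaginary axis, and
$\int d\psi\,d\bar\psi\;\bar\psi\psi=1$.

The disorder average is now the same as in the statics. The coupling $J_{ij}$ multiplies
$X_{ij}=\sum_a\int_1\phi_i^a\phi_j^a$, and the average of $\exp(\frac\beta2\sum_{ij}J_{ij}X_{ij})$ is
$\exp(\frac{\beta^2}{4N}\sum_{ij}X_{ij}^2)$. In terms of $R_{ab}(1,2)=N^{-1}\sum_i\phi_i^a(1)\phi_i^b(2)$,
\beq
\overline{\rho^n}=\int\cD\phi\,\exp\Big\{\sum_{ia}\int_1s(\phi_i^a)
+\frac{N\beta^2}{4}\Big[\sum_{ab}\int_{12}R_{ab}^2+\sum_a\int_1\big(1-R_{aa}(1,1)\big)^2\Big]\Big\}.
\eeq
We fix $R$ with a multiplier $\beta^2K/2$. The sites decouple and the integrand becomes $e^{NA}$, with
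\begin{align}
A(R,K)&=\frac{\beta^2}{4}\Big[\sum_{ab}\int_{12}\big[(R_{ab}-K_{ab})^2-K_{ab}^2\big]
+\sum_a\int_1\big(1-R_{aa}(1,1)\big)^2\Big]+\log Z(K),
\label{action}\\
Z(K)&=\int\cD\phi\,\exp\Big[\sum_a\int_1s(\phi^a)
+\frac{\beta^2}{2}\sum_{ab}\int_{12}K_{ab}(1,2)\,\phi^a(1)\phi^b(2)\Big].
\label{Z}
\end{align}
At zero fermion number the overlap has the form
\beq
R_{ab}=q_{ab}-W_{ba}\eta_1-W_{ab}\eta_2+L_{ab}\eta_1\eta_2-T_{ba}\bar\theta_1\theta_2-T_{ab}\bar\theta_2\theta_1,
\label{form}
\eeq
where $q_{ab},W_{ab},L_{ab},T_{ab}$ are the site averages of $m^am^b$, $m^a\hat m^b$, $\hat m^a\hat m^b$,
$\bar\psi^a\psi^b$. The multiplier $K$ ranges over kernels of the same form. On these kernels the pairing
$\sum_{ab}\int_{12}$ is nondegenerate: this is evident for $r=0$, and the weight
$(1+r\eta_1)(1+r\eta_2)$ is invertible. Varying $R$, with $R_{aa}(1,1)=\int_2D\,R_{aa}$, and then $K$, we get
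the saddle point equations
\begin{align}
K_{ab}&=R_{ab}-\delta_{ab}\big(1-R_{aa}(1,1)\big)D,
\label{sp1}\\
R_{ab}&=\langle\phi^a(1)\phi^b(2)\rangle,
\label{sp2}
\end{align}
where $\langle\cdot\rangle$ is the normalized average in (\ref{Z}).

\subsection{Imposing the supersymmetry}

Expression (\ref{taylor}) is invariant under the BRST transformation $\delta m=\epsilon\psi$,
$\delta\hat m=\epsilon r\psi$, $\delta\bar\psi=-\epsilon\hat m$, $\delta\psi=0$. The Ward identities state
that the variations of $m^a\bar\psi^b$ and $\hat m^a\bar\psi^b$ have zero average:
\beq
W_{ab}=-T_{ba},\qquad L_{ab}=-r\,T_{ba}.
\eeq
Since $L$ is symmetric, so is $T$, and by (\ref{form}) the two identities say precisely that
$R_{ab}=q_{ab}+T_{ab}D$. Then $R_{aa}(1,1)=q_{aa}$, and (\ref{sp1}) reads
\beq
K_{ab}=q_{ab}-\beta^{-2}B_{ab}\,D,\qquad B_{ab}\equiv\beta^2\big[(1-q_{aa})\delta_{ab}-T_{ab}\big].
\eeq
This is the matrix $B$ of \cite{acgpt}. The supersymmetric point with $B=0$ is therefore
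\beq
K_{ab}=q_{ab},\qquad R_{ab}=q_{ab}+\delta_{ab}\,(1-q_{aa})\,D .
\label{susy}
\eeq
In words, {\it the multiplier is constant on superspace}. It remains to examine (\ref{sp2}) and to
evaluate $A$ at this point.

\subsection{The single-site integral}

Both tasks are settled by the following identity. For a single superfield $\phi$ and any source
$j=j_0+\bar\theta\alpha+\bar\alpha\theta-\eta\hat\jmath$ with $j_0$ real,
\beq
\int\cD\phi\;\exp\int_1\big[s(\phi)+j\phi\big]=\exp\int_1g(j).
\label{key}
\eeq
To prove it, write the exponent on the left as
\[
r\,[s(m)+j_0m]-\hat\jmath\,m-\hat m\,[s'(m)+j_0]-s''(m)\,\bar\psi\psi-\bar\psi\alpha-\bar\alpha\psi .
\]
The integral over $\hat m$ gives $\delta(s'(m)+j_0)$. By (\ref{dual}) there is exactly one root,
$m=g'(j_0)$, and the integral over $m$ yields the Jacobian $g''(j_0)$. The Grassmann integral equals
$e^{-g''\bar\alpha\alpha}/g''$ and cancels this Jacobian. We are left with
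$\exp(rg-\hat\jmath\,g'-g''\bar\alpha\alpha)$ at $j_0$, which by (\ref{taylor}) is the right side of (\ref{key}).

Now let $q$ be positive definite, and let $(h^a)$ be a centered Gaussian vector of covariance
$\beta^2q$. For $K=q$ the quadratic term in (\ref{Z}) is the logarithm of
$\E\exp\sum_ah^a\int_1\phi^a$, so the replicas decouple under $\E$. Adding a source
$\sum_a\int_1v^a\phi^a$ to the exponent of (\ref{Z}) and applying (\ref{key}) to each replica, we find
\beq
Z(q;v)=\E\,\exp\sum_a\int_1g(h^a+v^a).
\label{gen}
\eeq
There is no convergence problem in this step. Under $\E$, the integral over $\hat m$ is the Fourier
inversion of a Gaussian, and it leaves a Gaussian weight in $\tanh^{-1}m^a$, while
$dm^a=[1-(m^a)^2]\,d\tanh^{-1}m^a$ absorbs the growth of $s''$. The same bounds show that $Z$ is smooth in $v$, and in
$K$ near $q$.

At $v=0$, Eq.~(\ref{gen}) gives $Z(q)=\E\prod_ae^{rg(h^a)}$. Its second order term in $v$ is the average,
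with weight $\prod_ce^{rg(h^c)}$, of
$\frac12\big(\sum_ag'(h^a)\int_1v^a\big)^2+\frac12\sum_ag''(h^a)\int_1(v^a)^2$.
Since $g''=1-g'^2$ and $\int_1(v^a)^2=\int_{12}D\,v^a(1)v^a(2)$, we read off
\beq
\langle\phi^a(1)\phi^b(2)\rangle=C_{ab}+\delta_{ab}\,(1-C_{aa})\,D,\qquad
C_{ab}\equiv\frac{\E\big[\tanh h^a\tanh h^b\prod_ce^{rg(h^c)}\big]}{Z(q)} .
\eeq
Comparing with (\ref{susy}), we conclude that {\it the supersymmetric point solves all the saddle point
equations if and only if $q=C$}.

The value of (\ref{action}) follows at once from (\ref{rules}). The difference $R-K$ is a multiple of $D$,
so its square integrates to zero. The other two integrands are constants, and each integration gives a
factor $r$. Thus
\beq
A(q)=\frac{\beta^2}{4}\Big[r\sum_a(1-q_{aa})^2-r^2\sum_{ab}q_{ab}^2\Big]+\log\E\prod_ae^{rg(h^a)},
\qquad -\beta\Psi=\lim_{n\to0}\frac{A(q)}{nr}.
\label{A}
\eeq
Moreover, the Gaussian formula
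$d\,\E\,\Phi(h)=\frac{\beta^2}{2}\sum_{ab}dq_{ab}\,\E\,\partial_a\partial_b\Phi(h)$ gives
\beq
dA=\frac{\beta^2r}{2}\sum_{ab}(r-\delta_{ab})\,(C_{ab}-q_{ab})\,dq_{ab}.
\label{dA}
\eeq
So $q=C$ is just the condition that $A(q)$ be stationary. (At $r=1$ it also fixes the diagonal of $q$, on
which $A$ then does not depend.)

\subsection{A check: the calculation in components}

Although the proof does not need it, we record the dictionary with \cite{acgpt}, where $\hat m$ is called
$x$. For symmetric $W$ and $T$, inserting (\ref{form}) gives
\[
\frac{\beta^2}{4}\sum_{ab}\int_{12}R_{ab}^2=\frac{\beta^2}{2}\sum_{ab}
\Big[q_{ab}L_{ab}+W_{ab}^2-T_{ab}^2+\frac{r^2}{2}q_{ab}^2-2r\,q_{ab}W_{ab}\Big],
\]
which is the interaction in their Eq.~(24). The Onsager term gives
$\frac{\beta^2}{4}r(1-q_{aa})^2+\beta^2(1-q_{aa})(W_{aa}+T_{aa})$ per replica. They place it in the
single-site part, which only shifts the multipliers. At $K=q$ the quadratic term in (\ref{Z}) is
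$\frac{\beta^2}{2}\sum_{ab}q_{ab}(rm^a-\hat m^a)(rm^b-\hat m^b)$. Its coefficients of $-m^a\hat m^b$ and
$m^am^b$ are their BRST values $\Delta=\beta^2rq$ and $\lambda=\beta^2r^2q/2$, Eqs.~(42) and (43).
Finally, (\ref{A}) is their Eq.~(44).

\section{Recovering the static free energy}

\subsection{The TAP potential at $k$ steps}

Divide the replicas into nested blocks of sizes $n=y_0,y_1,\dots,y_{k+1}=1$, and let
$\varepsilon^{(i)}_{ab}$ be one if $a,b$ lie in the same block of size $y_i$, and zero otherwise. The
$k$-RSB matrix is
\beq
q_{ab}=\sum_{i=0}^{k+1}(q_i-q_{i-1})\,\varepsilon^{(i)}_{ab}.
\eeq
It is positive definite for $q_{k+1}>q_k$, and the case of equality follows by continuity.
We show that $A/nr$ depends on $r$ and $y_i$ only through the {\it volumes} of the blocks,
\beq
x_i=r\,y_i .
\eeq
Since the blocks are nested, $q_{ab}^2=\sum_i(q_i^2-q_{i-1}^2)\,\varepsilon^{(i)}_{ab}$, and so
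$r^2\sum_{ab}q_{ab}^2=nr\sum_ix_i(q_i^2-q_{i-1}^2)$.

To construct the fields, attach an independent copy of $z_i$ to every block of size $y_i$, and let $h^a$
be the sum over the blocks containing $a$. Take a block of size $y_i$, and condition on the variables
attached to it and to the blocks containing it, with sum $h$. Then the expectation of $\prod_ae^{rg(h^a)}$
over this block is $e^{x_ig_i(h)}$, with $g_i$ as in (\ref{rec}). Indeed, this holds for $i=k+1$ because
$x_{k+1}=r$. A block of size $y_{i-1}$ consists of $x_{i-1}/x_i$ conditionally independent blocks of size
$y_i$, and $[\E\,e^{x_ig_i(h+z_i)}]^{x_{i-1}/x_i}=e^{x_{i-1}g_{i-1}(h)}$, which completes the induction.
Therefore
\beq
\frac{A(q)}{nr}=\frac1{x_0}\log\E\,e^{x_0g_0(z_0)}
+\frac{\beta^2}{4}\Big[(1-q_{k+1})^2-\sum_{i=0}^{k+1}x_i\,(q_i^2-q_{i-1}^2)\Big].
\eeq
Following the third prescription, we treat the $y_i$ in this formula as real numbers and send
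$x_0=nr$ to zero. The right side becomes (\ref{parisi}). Writing $\Psi_k$ for the $k$-RSB potential, we have proved
\beq
\Psi_k(\beta,r;\,q_0,\dots,q_{k+1};\,y_1,\dots,y_k)
=F_{k+1}(\beta;\,q_0,\dots,q_{k+1};\,ry_1,\dots,ry_k,\,r).
\label{main}
\eeq
For $r>0$ and $0<y_1<\dots<y_k<1$, the parameter $r$ is the largest breaking point on the right.

\subsection{The Legendre transform}

By permutation symmetry $C$ has the same block structure as $q$. Hence, by (\ref{dA}), the equation $q=C$
reduces to stationarity in the $q_i$, and it is continued to $n=0$ in this form. The $y_i$ are also
fixed by stationarity, as usual, and at fixed $r$ this is the same as stationarity in
$x_1,\dots,x_k$. Let $F(\beta;x)$ be the value of $F_{k+1}$ at a point which is stationary in all
parameters except $x_{k+1}=x$. Then (\ref{main}) gives $\Psi(\beta,r)=F(\beta;r)$, branch by branch. On a
differentiable branch, stationarity in the other parameters also implies that $\partial_xF(\beta;x)$ is
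the partial derivative of $F_{k+1}$ in $x_{k+1}$ alone. Substituting in (\ref{sigma}), we obtain
\beq
\Sigma(\beta,f)=\beta xf-\beta x\,F(\beta;x),\qquad f=F(\beta;x)+x\,\partial_xF(\beta;x).
\label{legendre}
\eeq

Equations (\ref{main}) and (\ref{legendre}) are the theorem of \cite{acgpt}: {\it for every $k\ge0$, the
supersymmetric TAP potential at $k$ steps of RSB equals the static free energy at $k+1$ steps, with the
same overlaps and with breaking points $ry_1,\dots,ry_k,r$; the supersymmetric quenched complexity is the
Legendre transform of this free energy in its last breaking point.}

The identity holds for every step function $q(y)$, so it passes to the full-RSB limit, with the static
order parameter given by $Q(ry)=q(y)$ below the last breaking point. From (\ref{legendre}) we get
$\Sigma=\beta x^2\partial_xF$ and $d\Sigma=\beta x\,df$. At the equilibrium value of $x$, where
$\partial_xF=0$, the complexity thus vanishes at $f=F$, with slope $\beta x$. At $r=1$ we have
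$g_k=g+\beta^2(q_{k+1}-q_k)/2$, and (\ref{parisi}) collapses to $F_k$. This is the equality of the TAP and
static free energies found in \cite{ddy}.

\section{Conclusions}

The proof rests on one fact: a single spin in a given field has exactly one TAP solution. Because of it,
the single-site integral (\ref{key}) has the same form as the sum over $r$ Ising spins,
$\sum_\sigma\exp\sum_\mu j_\mu\sigma_\mu=\exp\sum_\mu g(j_\mu)$. The rest of the calculation only measures
volumes, and each TAP replica has volume $r$. This is why the complexity has one step of RSB less than
the statics, and why the missing breaking point is the largest one.

The role of the Onsager term can be seen in the same way. A static block of $r$ replicas with overlaps
$q+(1-q)\delta_{\mu\nu}$ has a sum of squared overlaps equal to $r^2q^2+2rq(1-q)+r(1-q)^2$. For the
kernel $q+(1-q)D$ the last term is absent, because $\int_{12}D^2=0$. The Onsager term supplies exactly
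this amount.

Whether the supersymmetric saddle point is the physically relevant one is a separate question, which we
have not addressed. In the SK model it was found to be unstable away from the equilibrium free energy
\cite{clpr}. Recent work computes the quenched complexity on branches which break the supersymmetry
\cite{dl}, and interprets the supersymmetric formulas in terms of large deviations of the maximum of the
generalized TAP free energy \cite{boursier2}.

\end{document}
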